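# A SHARP CONDITION ON STATE-DEPENDENT STEP SIZES IN AN ANCHORED ALGORITHM FOR QUASI-VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward–backward algorithm of Wang and Lou, whose anchor lies inside the resolvent, when its step sizes are computed from the iterates. Contrary to the original claim, the limit can depend on the step size, so such a rule creates a feedback loop. Let $\zeta$ be the value of the forward operator on the solution set. Suppose that the rule is continuous and that, on the solution set, it is $2/\|\zeta\|$-Lipschitz in the directions orthogonal to $\zeta$. Under the usual control conditions, we prove strong convergence in any Hilbert space for all but countably many anchors on each line parallel to $\zeta$. The constant $2$ cannot be increased, even in $\mathbb R^3$. We also show that standard backtracking, whatever its parameters, can make the algorithm diverge in $\mathbb R^4$.

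**Keywords:** nonexpansive mapping; maximal monotone operator; inverse strongly monotone mapping; adaptive step size; viscosity approximation.

**2020 AMS Subject Classification:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with domain in $C$. The quasi-variational inclusion problem asks for a point $z$ with
$$0\in Az+Bz.\tag{1.1}$$
Given also a nonexpansive mapping $S:C\to C$, we assume throughout that $\mathcal F=F(S)\cap(A+B)^{-1}0$ is nonempty. Two special cases of (1.1) behave differently below.

(a) If $A=\nabla f$ and $B=\partial g$ with $f,g$ convex, then (1.1) is the minimization of $f+g$.

(b) If $B$ is the normal cone operator of $C$, then (1.1) is the variational inequality for $A$ on $C$.

Takahashi, Takahashi and Toyoda [1] approximated the point of $\mathcal F$ nearest to an anchor $u$ by mixing $u$ with a forward–backward step. Wang and Lou [2], following Liou [3], moved the anchor inside the resolvent:
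$$v_n=J^B_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sv_n.\tag{1.2}$$
We take $x_0\in C$, allow any $u\in H$, and use the conditions

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\inf\beta_n\le\sup\beta_n<1$;

(C3) $\lambda_n\in[a,b]\subset(0,2\alpha)$.

Theorem 3.1 of [2] asserts that $x_n\to P_{\mathcal F}u$ if, in addition, $\lambda_{n+1}-\lambda_n\to0$. This is false in general. For $H=C=\mathbb R$, $A\equiv1$, $B\equiv-1$, $S=I$ and $\lambda_n\equiv\lambda$, we have $\mathcal F=\mathbb R$ and
$$x_{n+1}=x_n+(1-\beta_n)\alpha_n(u+\lambda-x_n),$$
so $x_n\to u+\lambda$. The identity (3.2) of [2] overlooks that the forward step in (1.2) has length $(1-\alpha_n)\lambda_n$, while the backward step has length $\lambda_n$. If $\zeta$ denotes the constant value of $A$ on $\mathcal F$, the effective anchor is $u+\lambda_n\zeta$. A corresponding shift of the fixed point set is familiar from the backward–forward method [4].

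In practice, step sizes are often computed from the iterates, for instance by backtracking [5, 6]. Normally this does not change the set of solutions that a method approaches; see [7] for bilevel problems. In (1.2), however, the iterate determines the step size, and the step size moves the anchor. We ask: *which step-size rules keep this loop convergent?*

For a rule $\lambda_n=\Lambda(x_n)$, the effective anchor is $h(x_n)$, where $h=u+\Lambda(\cdot)\zeta$. The theory of viscosity approximation treats contractions $h$ [8, 9], Meir–Keeler contractions [10] and, under further hypotheses, nonexpansive mappings [11]. Recent diagonal methods [7, 12] use a convex outer objective. In all these works the problem that selects the limit is monotone. For a Lipschitz rule, the contraction argument requires $\|\zeta\|\operatorname{Lip}\Lambda<1$.

In this paper we show that, for a continuous rule, it is enough to have
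$$\|\zeta\|\,|\Lambda(y)-\Lambda(y')|\le 2\|y-y'\|\quad\text{for }y,y'\in\mathcal F\text{ with }\langle\zeta,y-y'\rangle=0.$$
Nothing beyond continuity is required in the direction of $\zeta$, so the selection problem may be nonmonotone and have many solutions. The iterates approach these solutions in norm. They converge strongly for all but countably many anchors on each line parallel to $\zeta$ (Theorem 3.1). The constant $2$ is optimal (Theorem 3.5), and backtracking can fail for any choice of its parameters (Theorem 3.7). Both counterexamples work for all sufficiently small weights satisfying (C1).

Several tools are borrowed. The passage to a limiting evolution equation, and the use of a Lyapunov function with few critical values, follow the ODE method presented by Benaïm [13]. The comparison in Lemma 2.5 is modelled on Bénilan's integral solutions [14]. Our Lyapunov function has the Lur'e form "quadratic plus integral" [15]. For smooth equations in finite dimension, Smith's convergence criterion [16] also leads to a constant $2$, but for the full gradient of the feedback. The main new point is to integrate the rule along the curve of points nearest to $u$ in the slices of $\mathcal F$ orthogonal to $\zeta$.

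## 2. Preliminaries

For a nonempty closed convex set $K$, let $P_K$ be the metric projection and $N_K$ the normal cone operator. Thus $p=P_Kx$ if and only if $x-p\in N_K(p)$. We recall two definitions.

(1) $S$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$.

(2) $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

The resolvent $J_\lambda=J^B_\lambda=(I+\lambda B)^{-1}$ is firmly nonexpansive and satisfies
$$\|J_\lambda x-J_\mu x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|.\tag{2.1}$$
For $0<\lambda<2\alpha$, the set $(A+B)^{-1}0$ is the fixed point set of the nonexpansive mapping $J_\lambda(I-\lambda A)$. Hence $\mathcal F$ is closed and convex.

If $z,z'\in\mathcal F$, monotonicity of $B$ gives $\langle Az-Az',z-z'\rangle\le0$, so $Az=Az'$. We call this common value $\zeta$, and write $\zeta_0$ for its projection onto the closed linear span of $\mathcal F-\mathcal F$. Then $\|\zeta_0\|\le\|\zeta\|$, and $\pm(\zeta-\zeta_0)\in N_{\mathcal F}(z)$ for all $z\in\mathcal F$.

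**Lemma 2.1** (see [17]). *If $T:C\to H$ is nonexpansive, $y_n\in C$, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.2** (see [18]). *For $x,y\in C$ and $\lambda>0$,*
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.$$

**Lemma 2.3** (see [19, Theorem 3.6]). *For $f\in L^\infty(t_0,\infty;H)$ and $y_0\in\mathcal F$, there is a unique locally absolutely continuous $y:[t_0,\infty)\to\mathcal F$ with $y(t_0)=y_0$ and*
$$\nu:=f-y-\dot y\in N_{\mathcal F}(y)\quad\text{a.e.}\tag{2.2}$$

Since $\langle\nu(t),y(t\pm\varepsilon)-y(t)\rangle\le0$, every solution satisfies
$$\langle\nu,\dot y\rangle=0,\qquad\|\dot y\|\le\|f-y\|\quad\text{a.e.}\tag{2.3}$$
By monotonicity of $N_{\mathcal F}$, two solutions approach each other at least at the rate $e^{-t}$. A solution starting at $z$ stays within $\|f-z\|_\infty$ of $z$. Letting $t_0\to-\infty$, we see that for $f\in L^\infty(\mathbb R;H)$ there is exactly one bounded solution of (2.2) on $\mathbb R$. It is Lipschitz by (2.3).

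In the next two lemmas, $\{x_n\}$ is generated by (1.2) under (C1)–(C3), with arbitrary step sizes in $[a,b]$. Put
$$\gamma_n=(1-\beta_n)\alpha_n,\qquad t_n=\sum_{i<n}\gamma_i,\qquad u_n=u+\lambda_n\zeta,$$
$$r_n=\|x_n-Sx_n\|+\|x_n-J_{\lambda_n}(x_n-\lambda_nAx_n)\|.$$

**Lemma 2.4.** *The sequence $\{x_n\}$ is bounded. For each bounded set $Z\subset\mathcal F$ there are $c,M>0$ such that, for all $z\in Z$ and all $n$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\gamma_n\langle u_n-x_n,x_n-z\rangle+M\gamma_n^2-cr_n^2.\tag{2.4}$$
*If $r_{n_j}\to0$, every weak cluster point of $\{x_{n_j}\}$ lies in $\mathcal F$.*

**Proof.** Put $g_n=Ax_n-\zeta$ and $w_n=\alpha_nu_n+(1-\alpha_n)(x_n-\lambda_ng_n)$. Then $v_n=J_{\lambda_n}(w_n-\lambda_n\zeta)$, while $z=J_{\lambda_n}(z-\lambda_n\zeta)$ for $z\in\mathcal F$. Firm nonexpansiveness and Lemma 2.2 give, with $c_0=a(2\alpha-b)$,
$$\|v_n-z\|^2\le\|w_n-z\|^2-\|w_n-v_n\|^2,\qquad\|x_n-\lambda_ng_n-z\|^2\le\|x_n-z\|^2-c_0\|g_n\|^2.$$
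Hence $\|x_{n+1}-z\|\le(1-\gamma_n)\|x_n-z\|+\gamma_n\|u_n-z\|$, and $\{x_n\}$ and $\{g_n\}$ are bounded.

Expanding $w_n=x_n-\lambda_ng_n+\alpha_n(u_n-x_n+\lambda_ng_n)$, we obtain, uniformly for $z\in Z$,
$$\|w_n-z\|^2\le\|x_n-z\|^2+2\alpha_n\langle u_n-x_n,x_n-z\rangle-c_0\|g_n\|^2+O(\alpha_n\|g_n\|+\alpha_n^2).$$
The last two terms together are at most $-\frac{c_0}2\|g_n\|^2+O(\alpha_n^2)$. Moreover,
$$\|x_{n+1}-z\|^2\le\beta_n\|x_n-z\|^2+(1-\beta_n)\|v_n-z\|^2-\beta_n(1-\beta_n)\|x_n-Sv_n\|^2,$$
$$r_n\le\|x_n-Sv_n\|+2\|x_n-v_n\|+O(\alpha_n),\qquad\|x_n-v_n\|\le\|w_n-v_n\|+b\|g_n\|+O(\alpha_n).$$
Together with (C2), these estimates give (2.4).

For the last assertion, pass to a subsequence with $\lambda_{n_j}\to\lambda$. By (2.1), $x_{n_j}-J_\lambda(I-\lambda A)x_{n_j}\to0$. Apply Lemma 2.1 to this mapping and to $S$. □

Set $x(t)=x_n$ and $\lambda(t)=\lambda_n$ for $t_n\le t<t_{n+1}$, and extend both functions constantly to $t<0$.

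**Lemma 2.5.** *Every sequence $\tau_j\to\infty$ has a subsequence along which $\lambda(\tau_j+\cdot)$ converges weakly\* in $L^\infty(\mathbb R)$ to some $\mu$, and $x(\tau_j+\cdot)$ converges in norm, uniformly on bounded intervals, to the bounded solution $y:\mathbb R\to\mathcal F$ of*
$$\nu:=u+\mu\zeta-y-\dot y\in N_{\mathcal F}(y).\tag{2.5}$$
*Consequently:*

(1) *$\{x_n\}$ is relatively compact, and its cluster set is a connected subset of $\mathcal F$;*

(2) *if $x_n\to p$, then $p=P_{\mathcal F}(u+\lambda\zeta)$ for some $\lambda\in[\liminf\lambda_n,\limsup\lambda_n]$.*

**Proof.** Write $X_j=x(\tau_j+\cdot)$ and $\mu_j=\lambda(\tau_j+\cdot)$. Pass to a subsequence with $\mu_j\to\mu$ weakly\*, and let $y$ be the bounded solution of (2.5). We extract further subsequences without relabelling.

Summing (2.4) for a fixed $z$ shows that $\sum r_n^2$, taken over $|t_n-\tau_j|\le T$, is bounded in $j$. Thus $\sum\gamma_nr_n^2$ over the same indices tends to zero. By Lemma 2.4, we may assume that for almost every $t$ all weak cluster points of $\{X_j(t)\}$ lie in $\mathcal F$. Dominated convergence gives
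$$\langle\nu,X_j-y\rangle_+\to0\quad\text{in }L^1_{\rm loc}.\tag{2.6}$$

For $z\in\mathcal F$, the bounded sequence $\|x_n-z\|^2$ increases by at most $O(\gamma_n)$ at step $n$. The functions $\|X_j-z\|^2$ therefore have uniformly bounded variation on bounded intervals. So do $\langle z-z',X_j\rangle$ for $z,z'\in\mathcal F$. Since $\zeta_0$ lies in the closed span of countably many such differences, Helly's selection theorem lets us assume that $\langle\zeta_0,X_j\rangle$ converges pointwise. Also $\langle\zeta-\zeta_0,X_j-y\rangle\to0$ a.e., because $\langle\zeta-\zeta_0,\cdot\rangle$ is constant on $\mathcal F$. Hence $\phi_j=\langle\zeta,X_j-y\rangle$ converges in $L^1_{\rm loc}$. It follows that
$$\sup_{|t|\le T}\Big|\int_{-T}^te^{2\sigma}(\mu_j-\mu)\phi_j\,d\sigma\Big|\to0.\tag{2.7}$$

Now put $t_n'=t_n-\tau_j$ and $D_n=\|x_n-y(t_n')\|^2$. Use (2.4) with $z=y(t_{n+1}')$, together with
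$$\|x_n-y(t'_{n+1})\|^2=D_n-2\int_{t_n'}^{t_{n+1}'}\langle\dot y,x_n-y\rangle\,d\sigma.$$
Since $y$ is Lipschitz and $u_n-x_n-\dot y=(\mu_j-\mu)\zeta-(x_n-y)+\nu$ on this interval, we get
$$D_{n+1}\le(1-2\gamma_n)D_n+2\int_{t_n'}^{t_{n+1}'}\big[(\mu_j-\mu)\phi_j+\langle\nu,X_j-y\rangle\big]d\sigma+O(\gamma_n^2).$$
Multiply by $e^{2t_{n+1}'}$, use $e^{2\gamma}(1-2\gamma)\le1$, and sum starting from time $-T$. By (2.6) and (2.7),
$$\limsup_j\sup_{|t|\le T}e^{2t}\|X_j(t)-y(t)\|^2\le e^{-2T}\sup_{n,t}\|x_n-y(t)\|^2.$$
Letting $T\to\infty$ proves the convergence.

Taking $\tau_j=t_{n_j}$ shows that $\{x_n\}$ is relatively compact, that its cluster points lie in $\mathcal F$, and that $x_{n+1}-x_n\to0$. This gives (1). In (2) we have $y\equiv p$, and the claim follows from (2.5). □

## 3. Main results

For a continuous rule $\Lambda:C\to[a,b]$, define the set of rest points
$$E=\{z\in\mathcal F:\ z=P_{\mathcal F}(u+\Lambda(z)\zeta)\}.$$
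For $L\ge0$, consider the condition
$$\|\zeta_0\|\,|\Lambda(y)-\Lambda(y')|\le L\|y-y'\|\quad\text{whenever }y,y'\in\mathcal F,\ \langle\zeta,y-y'\rangle=0.\tag{T$_L$}$$

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.2) under* (C1)–(C3). *Suppose that $\lambda_n-\Lambda(x_n)\to0$, where $\Lambda:C\to[a,b]$ is continuous and satisfies* (T$_2$). *Then $\{x_n\}$ is relatively compact, and its cluster set is a point or an arc contained in $E$. In particular, $\{x_n\}$ converges strongly to a point of $E$ if $E$ contains no arc. For each $u_0\in H$, this is the case for $u=u_0+\theta\zeta$ with all but countably many $\theta\in\mathbb R$.*

**Proof.** If $\zeta_0=0$, the bounded solution of (2.5) is the constant $P_{\mathcal F}u$, whatever $\mu$ is. Then $E=\{P_{\mathcal F}u\}$ and $x_n\to P_{\mathcal F}u$ by Lemma 2.5.

Suppose $\zeta_0\ne0$, and put
$$k=\zeta_0/\|\zeta_0\|,\qquad s(x)=\langle k,x\rangle,\qquad\Pi x=x-s(x)k,\qquad m=\|\zeta_0\|\Lambda.$$
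In Lemma 2.5 we now have $\mu=\Lambda(y)$. Thus every limit $y$ given by that lemma is a bounded Lipschitz solution on $\mathbb R$ of
$$\nu:=u+m(y)k-y-\dot y\in N_{\mathcal F}(y).\tag{3.1}$$

*Step 1. Construction of a Lyapunov function.* For $\sigma$ in the interval $\mathcal I=s(\mathcal F)$, let $p(\sigma)$ be the point nearest to $u$ in the slice $\mathcal F\cap\{s=\sigma\}$. Put $W(\sigma)=\frac12\|p(\sigma)-u\|^2$. This function is convex, and it is lower semicontinuous by weak compactness. Hence it is continuous on $\mathcal I$. The parallelogram law gives
$$\tfrac18\|p(\sigma)-p(\sigma')\|^2\le\tfrac12\big(W(\sigma)+W(\sigma')\big)-W\big(\tfrac{\sigma+\sigma'}2\big),$$
so $p$ is continuous. Let $\psi=m\circ p$ on $\mathcal I$ and $\psi=0$ elsewhere, and define the continuous function
$$V(x)=\tfrac12\|x-u\|^2-\int_0^{s(x)}\psi(\sigma)\,d\sigma,\qquad x\in H.$$

*Step 2. $V$ is nonincreasing along solutions of (3.1).* Abbreviate $s=s(y(t))$ and $p=p(s)$, and put $q=y-p$. Then $q\perp k$. We have $\langle\nu,q\rangle\ge0$ because $p\in\mathcal F$. We also have $\langle p-u,q\rangle\ge0$, because $y$ lies in the same slice as $p$. Taking the inner product of (3.1) with $q$ yields
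$$-\langle\Pi\dot y,q\rangle=\|q\|^2+\langle\nu,q\rangle+\langle p-u,q\rangle\ge\|q\|^2.\tag{3.2}$$
In particular, $\|\Pi\dot y\|\ge\|q\|$.

By (2.3), $\langle y-u,\dot y\rangle=m(y)\dot s-\|\dot y\|^2$. Condition (T$_2$) gives $|m(y)-m(p)|\le2\|q\|$. Therefore, almost everywhere,
$$\begin{aligned}\frac d{dt}V(y)&=-\|\Pi\dot y\|^2-\dot s^2+\big(m(y)-m(p)\big)\dot s\\&\le-\big(\|\Pi\dot y\|^2-\|q\|^2\big)-\big(|\dot s|-\|q\|\big)^2\le0.\end{aligned}\tag{3.3}$$

*Step 3. If $y$ is a bounded solution and $V(y)$ is constant on $(-\infty,0]$, then $y(0)\in E$.* On this half-line, (3.3) gives $\|\Pi\dot y\|=\|q\|=|\dot s|$ a.e. Equality then holds throughout (3.2), so
$$\Pi\dot y=-q,\qquad\langle\nu,q\rangle=0.$$
At almost every time with $q\ne0$, we have $\dot s\neq0$ and $0=\langle\nu,\dot y\rangle=\langle\nu,k\rangle\dot s$. Hence $\nu\perp k$, and
$$\nu=\Pi(u-y-\dot y)=\Pi u-\Pi p.$$
Consequently, for all $z\in\mathcal F$,
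$$\langle\Pi u-\Pi p,\Pi z-\Pi p\rangle=\langle\nu,z-p\rangle=\langle\nu,z-y\rangle\le0.$$
Thus $\Pi p$ equals the projection $p_*$ of $\Pi u$ onto the closure of $\Pi(\mathcal F)$, which does not depend on time.

The function $q$ is continuous. On the relatively open set where $q\ne0$, we therefore have $q=\Pi y-p_*$ and $\dot q=-q$. If $q(t_0)\ne0$ for some $t_0\le0$, then $q(t)=e^{t_0-t}q(t_0)$ for all $t\le t_0$. This contradicts the boundedness of $y$. Hence $q=0$ and $\dot y=0$ on $(-\infty,0]$, and (3.1) gives $y(0)\in E$.

*Step 4. $V(E)$ has Lebesgue measure zero.* Let $z\in E$ and $\sigma=s(z)$. The point $z$ minimizes $\frac12\|\cdot-u\|^2-m(z)s(\cdot)$ over $\mathcal F$. Thus $z=p(\sigma)$, and $\sigma$ minimizes $\sigma'\mapsto W(\sigma')-\psi(\sigma)\sigma'$ over $\mathcal I$. The convex function $W$ is differentiable off a countable set. So, with countably many exceptions,
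$$(V\circ p)'(\sigma)=W'(\sigma)-\psi(\sigma)=0\qquad(\sigma\in s(E)).\tag{3.4}$$
A real function maps the set where its derivative vanishes onto a null set. This proves the claim.

*Step 5. Every cluster point lies in $E$.* We first show that $V(x_n)$ converges. Otherwise, Step 4 provides numbers
$$\liminf V(x_n)<c'<c<\limsup V(x_n),\qquad c\notin V(E).$$
Choose $i_j<n_j$ with $i_j\to\infty$ such that $V(x_{i_j})\le c'$, $V(x_{n_j})\ge c$, and $V(x_n)<c$ for $i_j\le n<n_j$. Apply Lemma 2.5 with $\tau_j=t_{n_j}$. Its limit satisfies $V(y(0))\ge c$.

If $t_{n_j}-t_{i_j}\to T<\infty$ along a subsequence, then $V(y(-T))\le c'$, contrary to Step 2. Hence $t_{n_j}-t_{i_j}\to\infty$, and $V(y(t))\le c$ for all $t<0$. Step 2 now gives $V(y)\equiv c$ on $(-\infty,0]$. By Step 3, $c\in V(E)$, a contradiction.

It follows that $V$ is constant along every limit $y$ in Lemma 2.5. Every cluster point is $y(0)$ for such a limit, so it lies in $E$ by Step 3. The cluster set is compact, connected and contained in the curve $p(\mathcal I)$, which $s$ maps homeomorphically onto $\mathcal I$. It is therefore a point or an arc.

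*Step 6. The exceptional anchors.* Let $W$ and $\psi$ correspond to $u_0$. Replacing $u_0$ by $u_0+\theta\zeta$ leaves $p$ and $\psi$ unchanged, and adds $-\theta\|\zeta_0\|\sigma$ and a constant to $W(\sigma)$. If the resulting set $E$ contains an arc, then (3.4) shows that $W'-\psi=\theta\|\zeta_0\|$ a.e. on a nonempty open interval. Such intervals are disjoint for different $\theta$, so only countably many $\theta$ occur. □

**Remark 3.2.** If $\mathcal F$ is one-dimensional, every continuous rule satisfies (T$_0$). The limit need not be unique. For the scalar data in Section 1 with $u=0$, the set $E$ is the fixed point set of $\Lambda$, and each of its points is a limit of the algorithm.

A constant rule gives a corrected form of [2, Theorem 3.1].

**Corollary 3.3.** *Under* (C1)–(C3), *if $\lambda_n\to\lambda$, then $x_n\to P_{\mathcal F}(u+\lambda\zeta)$ strongly.*

Our two counterexamples use the same recursion. Write points of $\mathbb R^3$ as $x=(\xi,\eta,\rho)$, and put $\pi(x)=(\xi,\eta)$. For $d>1$, let
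$$K=\{|\xi|\le1,\ \eta^2+\rho^2\le1\},\qquad u_*=(0,0,d),\qquad z_*=(1,d,0).$$
For real numbers $\mu_n$ and $x_0\in K$, consider
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_K\big(\alpha_n(u_*+\mu_nz_*)+(1-\alpha_n)x_n\big),\qquad\pi_n=\pi(x_n).\tag{3.5}$$
We note that
$$\pi^\mu:=\pi\big(P_K(u_*+\mu z_*)\big)=\Big(\max\{-1,\min\{\mu,1\}\},\ \frac\mu{\sqrt{1+\mu^2}}\Big).\tag{3.6}$$

Fix $\varepsilon\in(0,1]$ and set
$$\kappa=\frac{1+2\varepsilon}{d-1},\qquad\kappa'=1+\kappa-\frac\varepsilon d,\qquad\varphi(\xi,\eta)=-\kappa\xi+\kappa'\eta,\qquad\mathsf D=\operatorname{diag}(1,d).$$
The linear map $\mathsf T\pi=-\mathsf D\pi+\varphi(\pi)(1,d)$ has trace $\varepsilon$ and determinant $\varepsilon$. Its eigenvalues thus have positive real parts. By Lyapunov's theorem, there is a symmetric positive definite $\mathsf P$ with $\mathsf P\mathsf T+\mathsf T^{\top}\mathsf P=I$. Put $Q(\pi)=\langle\mathsf P\pi,\pi\rangle$ and $\ell(\pi)=2\langle\mathsf P\pi,(1,d)\rangle$. Then
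$$2\langle\mathsf P\pi,-\mathsf D\pi+\mu(1,d)\rangle=|\pi|^2+\big(\mu-\varphi(\pi)\big)\ell(\pi).\tag{3.7}$$

**Lemma 3.4.** *There are $\mu_*\in(0,1]$ and $\omega\in(0,\frac12)$, depending only on $d$ and $\varepsilon$, with the following property. For $R\in(0,\frac12]$ and $\bar\mu>0$ there is $\alpha_*>0$ such that, if $\alpha_n\le\alpha_*$ and $|\mu_n|\le\bar\mu$ for all $n$, if $|\pi_0|>R$, and if*
$$|\mu_n|\le\mu_*\ \text{ and }\ \big(\mu_n-\varphi(\pi_n)\big)\ell(\pi_n)\ge-\tfrac12|\pi_n|^2\quad\text{whenever }\omega R\le|\pi_n|\le R,\tag{3.8}$$
*then the sequence (3.5) satisfies $|\pi_n|\ge\omega R$ for all $n$.*

**Proof.** Let $p_-\le p_+$ be the eigenvalues of $\mathsf P$, and set
$$\Gamma=2p_+/p_-,\qquad\mu_*=\min\{1,(4p_+\Gamma d)^{-1/2}\},\qquad\omega=\tfrac12e^{-\Gamma}\sqrt{p_-/p_+}.$$
All $x_n$ lie in $K$. Consider an index with $\omega R\le|\pi_n|\le R$. Put
$$m_n=\max\big\{1,|(1-\alpha_n)(\eta_n,\rho_n)+\alpha_nd(\mu_n,1)|\big\},\qquad d_n=1+\frac{m_n-1}{\alpha_n}.$$
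Then $1\le d_n\le d\sqrt{1+\mu_n^2}$ and $m_n=1+O(\alpha_n)$. Since $|\mu_n|\le1$, the projection does not change the first coordinate. Thus (3.5) reads
$$\xi_{n+1}-\xi_n=\gamma_n(\mu_n-\xi_n),\quad\eta_{n+1}-\eta_n=\frac{\gamma_n}{m_n}(d\mu_n-d_n\eta_n),\quad\rho_{n+1}-\rho_n=\frac{\gamma_n}{m_n}(d-d_n\rho_n).$$
As $\rho_n\le1$, it follows that
$$\pi_{n+1}-\pi_n=\gamma_n\big[-\mathsf D\pi_n+\mu_n(1,d)+(0,(d-d_n)\eta_n)+O(\alpha_n)\big],$$
$$\rho_{n+1}-\rho_n\ge\gamma_n\big[d-d_n-O(\alpha_n)\big].$$
Here and below, the implied constants depend only on $d,\varepsilon,R,\bar\mu$. Convexity of $Q$, (3.7) and (3.8) give
$$\frac{Q(\pi_{n+1})}{Q(\pi_n)}\ge1+\gamma_n\Big[\frac1{2p_+}-\Gamma|d-d_n|-O(\alpha_n)\Big].$$
Let $G_n=\log Q(\pi_n)+\Gamma\rho_n$. We have $|d-d_n|-(d-d_n)=2(d_n-d)_+\le d\mu_*^2$. Hence, for small $\alpha_*$,
$$G_{n+1}-G_n\ge\gamma_n\Big[\frac1{2p_+}-\Gamma d\mu_*^2-O(\alpha_n)\Big]\ge0.$$

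At every index, $\|x_{n+1}-x_n\|=O(\alpha_n)$, so we may also assume that all steps are at most $R/2$. Suppose that $n_1$ is the first index with $|\pi_{n_1}|<\omega R$. Let $n_0-1$ be the last earlier index with $|\pi_{n_0-1}|>R$. Then $|\pi_{n_0}|\ge R/2$, and $G_n$ is nondecreasing for $n_0\le n\le n_1$. Since $|\rho_n|\le1$,
$$Q(\pi_{n_1})\ge e^{-2\Gamma}Q(\pi_{n_0})\ge e^{-2\Gamma}p_-R^2/4=p_+\omega^2R^2.$$
This contradicts $|\pi_{n_1}|<\omega R$. □

**Theorem 3.5.** *For every $L>2$ there are data in $H=C=\mathbb R^3$, with $S=I$, and a Lipschitz rule $\Lambda:C\to[a,b]\subset(0,2\alpha)$ such that:*

(1) *$\Lambda$ is affine on $\mathcal F$ and satisfies* (T$_L$), *and $E$ is a single point;*

(2) *for some $\alpha_*>0$ and all $x_0$ in a nonempty open set, the sequence (1.2) with $\lambda_n=\Lambda(x_n)$ diverges and stays at a positive distance from $E$, whenever* (C1) *and* (C2) *hold and $\sup\alpha_n\le\alpha_*$.*

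**Proof.** Choose $\lambda_*>\bar\mu:=\max_K|\varphi\circ\pi|$, and put
$$A\equiv z_*,\qquad B=N_K-z_*,\qquad u=u_*-\lambda_*z_*,\qquad\Lambda(x)=\lambda_*+\varphi(\pi(P_Kx)).$$
The constant mapping $A$ is $\alpha$-inverse strongly monotone for every $\alpha>0$. We have $\mathcal F=K$, $\zeta=\zeta_0=z_*$ and $J_\lambda w=P_K(w+\lambda z_*)$. For $x_0\in K$, algorithm (1.2) is therefore (3.5) with $\mu_n=\varphi(\pi_n)$.

The gradient of $\Lambda$ on $K$ is $(-\kappa,\kappa',0)$. So the best constant in (T$_L$) is
$$|(-\kappa,\kappa',0)\times(1,d,0)|=d\kappa+\kappa'<1+\frac{(d+1)(1+2\varepsilon)}{d-1}.$$
This is less than $L$ if $d$ is large and $\varepsilon$ is small.

Points of $E$ correspond to solutions of $\mu=\varphi(\pi^\mu)$. For $\mu>0$, formula (3.6) gives
$$\varphi(\pi^\mu)\le(\kappa'-\kappa)\min\{\mu,1\}<\mu.$$
Since $\varphi(\pi^\mu)$ is odd in $\mu$, we obtain $E=\{(0,0,1)\}$.

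Choose $R\le\frac12$ so that $|\varphi(\pi)|\le\mu_*$ for $|\pi|\le R$. Then (3.8) holds. If $x_0\in\operatorname{int}K$ and $|\pi_0|>R$, Lemma 3.4 gives $|\pi_n|\ge\omega R$ for all $n$. A limit of $\{x_n\}$ would belong to $E$ by Lemma 2.5(2). Hence the sequence diverges. □

**Remark 3.6.** In this example $x_{n+1}-x_n\to0$, so $\lambda_{n+1}-\lambda_n\to0$. Thus the hypotheses of [2, Theorem 3.1] do not even imply convergence. The optimality in Theorem 3.5 concerns (T$_L$). We do not determine the best threshold for the ordinary Lipschitz constant of $\Lambda$.

We next consider the backtracking test of [5, 6]. Given $\bar\lambda>0$ and $\theta,\delta\in(0,1)$, let $\lambda_n$ be the largest number in $\{\bar\lambda,\theta\bar\lambda,\theta^2\bar\lambda,\dots\}$ for which the corresponding point $v_n$ in (1.2) satisfies
$$\lambda_n\|Av_n-Ax_n\|\le\delta\|v_n-x_n\|.\tag{3.9}$$

**Theorem 3.7.** *For any $\bar\lambda>0$ and $\theta,\delta\in(0,1)$ there are data in $\mathbb R^4$ with the following properties. The operators are $A=\nabla f$ and $B=\partial g$ with $f,g$ convex, $S$ is an orthogonal projection, and $\bar\lambda<2\alpha$. For some $\alpha_*>0$ and all starting points in a nonempty relatively open subset of $\mathcal F$, the sequence (1.2) with rule (3.9) diverges whenever* (C1) *and* (C2) *hold and $\sup\alpha_n\le\alpha_*$.*

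**Proof.** Take $d=2$ and $\varepsilon=1$. Inserting $\pi=(1,1)$ and $\mu=1$ in (3.7) gives $\ell(1,1)=-4$. By (3.6), we can choose $\mu_0\in(0,\mu_*]$ such that
$$\operatorname{sign}(\mu)\,\ell(\pi^\mu)\le-|\pi^\mu|\qquad(|\mu|\le\mu_0).\tag{3.10}$$
Choose $R\le\frac12$ so that $|\varphi(\pi)|\le\mu_0$ for $|\pi|\le R$. Then choose $\varepsilon_0\in(0,\omega R)$ with $4\mu_0\varepsilon_0\le\omega^2R^2$, and $\iota>0$ with $\iota|\ell\circ\pi|\le(1-\theta)/4$ on $K$. Put
$$z'=\frac{2\mu_0}{(1-\theta)\bar\lambda}z_*,\qquad\lambda_*=\frac{(1+\theta)\bar\lambda}2,\qquad h(x)=\frac{\bar\lambda}\delta\big(1+\iota\,\ell(\pi(x))\big).$$

*The data.* Write points of $\mathbb R^4$ as $(x,s)$, and let $C=K\times[-s_0,s_0]$. Define
$$f(x,s)=\langle z',x\rangle+\frac{s^2}{2h(x)},\qquad B=N_C-(z',0),\qquad S(x,s)=(x,0).$$
Here $B$ is the subdifferential of a linear function plus the indicator of $C$. Since $h$ is affine, the Hessian of $f$ is positive semidefinite, with norm $h^{-1}(1+s^2|\nabla h|^2/h^2)$. On $K$ we have $h\ge3\bar\lambda/4$, so this norm is at most $3/(2\bar\lambda)$ for small $s_0$. Averaging the Hessian along segments shows that $A=\nabla f$ is $\alpha$-inverse strongly monotone on $C$ with $\alpha=2\bar\lambda/3$. Moreover, $\mathcal F=K\times\{0\}$ and $\zeta=(z',0)$.

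Take $u=(u_*-\lambda_*z',U)$, with $U>0$ to be chosen. Start at $(x_0,0)$ with $x_0\in\operatorname{int}K$ and $|\pi_0|>R$. All iterates then have the form $(x_n,0)$ with $x_n\in K$.

*The outcome of the test.* Let $\lambda\in\{\theta\bar\lambda,\bar\lambda\}$ and $\alpha_nU\le s_0$. The trial point is $v=(x',\alpha_nU)$, where $\|x'-x_n\|\le c\alpha_n$ with $c$ independent of $U$. From
$$A(x',s)-\zeta=\Big(-\frac{s^2\nabla h}{2h(x')^2},\ \frac s{h(x')}\Big)$$
we obtain
$$\frac{\|Av-A(x_n,0)\|}{\|v-(x_n,0)\|}=\frac{\chi}{h(x_n)},\qquad\chi=1+O\big(U^{-2}+\alpha_n+\alpha_n^2U^2\big).$$
Choose first $U$ large and then $\alpha_*$ small, so that $|\chi-1|<\min\{\iota\varepsilon_0,(1-\theta)/2\}$. The test becomes $\lambda\chi\le\bar\lambda(1+\iota\ell(\pi_n))$. It always accepts $\theta\bar\lambda$. It accepts $\bar\lambda$ if $\ell(\pi_n)\ge\varepsilon_0$, and rejects $\bar\lambda$ if $\ell(\pi_n)\le-\varepsilon_0$. Consequently $\{x_n\}$ satisfies (3.5) with $\mu_n=\pm\mu_0$, and
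$$\mu_n=\mu_0\operatorname{sign}\ell(\pi_n)\quad\text{whenever }|\ell(\pi_n)|\ge\varepsilon_0.\tag{3.11}$$

*Divergence.* Suppose $\omega R\le|\pi_n|\le R$. The product $(\mu_n-\varphi(\pi_n))\ell(\pi_n)$ is nonnegative if $|\ell(\pi_n)|\ge\varepsilon_0$. Otherwise it is at least $-2\mu_0\varepsilon_0\ge-\frac12|\pi_n|^2$. After decreasing $\alpha_*$, Lemma 3.4 gives $|\pi_n|\ge\omega R$ for all $n$.

If the sequence converged, Lemma 2.5(2) would give $\pi_n\to\pi^\mu$ for some $\mu\in[\liminf\mu_n,\limsup\mu_n]$. Then $|\pi^\mu|\ge\omega R$, so $\mu\ne0$. By (3.10) and (3.11), $\mu_n=-\mu_0\operatorname{sign}\mu$ for all large $n$. This contradicts the location of $\mu$. □

## 4. Applications

We begin with case (a). Let $f:H\to\mathbb R$ be convex with a $1/\alpha$-Lipschitz gradient, so that $\nabla f$ is $\alpha$-inverse strongly monotone [17]. Let $g$ be proper, convex and lower semicontinuous.

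**Theorem 4.1.** *Let $C=H$, $A=\nabla f$ and $B=\partial g$, and assume* (C1) *and* (C2). *Let*
$$\lambda_n=\Lambda(x_n)=\Phi\big(f(x_n),\|\nabla f(x_n)\|\big),$$
*where $\Phi:\mathbb R^2\to[a,b]\subset(0,2\alpha)$ is continuous. Then, for all but countably many anchors on each line parallel to $\zeta$, the sequence (1.2) converges strongly to a point $p$ satisfying*
$$p=\operatorname*{argmin}_{z\in\mathcal F}\Big\{\tfrac12\|z-u\|^2+\Lambda(p)\,g(z)\Big\}.$$

**Proof.** For $y,y'\in\mathcal F$, the gradient inequalities at $y$ and $y'$ give $f(y)-f(y')=\langle\zeta,y-y'\rangle$. Also $\nabla f=\zeta$ on $\mathcal F$. Hence $\Lambda$ satisfies (T$_0$), and Theorem 3.1 applies. Since $f+g$ is constant on $\mathcal F$, so is $g+\langle\zeta,\cdot\rangle$. The condition $p\in E$ is therefore the stated formula. □

**Remark 4.2.** In case (b), any $y,y'\in\mathcal F$ satisfy both $\langle\zeta,y'-y\rangle\ge0$ and $\langle\zeta,y-y'\rangle\ge0$, so $\zeta_0=0$. The same is true when $A=0$. The first paragraph of the proof of Theorem 3.1 then gives $x_n\to P_{\mathcal F}u$ for all step sizes satisfying (C3). Under (C1)–(C3), the applications to variational inequalities and equilibrium problems in [2, Section 4] therefore remain valid.

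Our last application concerns viscosity approximation, with no inclusion present. For viscosity mappings with values in a segment, it replaces the contraction hypothesis of [8, 9] by a Lipschitz bound of $2$ in the orthogonal directions.

**Theorem 4.3.** *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. Let $h:C\to C$ be continuous with values in a segment $[c_0,c_1]\subset C$, where $c_0\ne c_1$. Suppose that*
$$\|h(y)-h(y')\|\le2\|y-y'\|\quad\text{for }y,y'\in F(S)\text{ with }y-y'\perp c_1-c_0.$$
*Under* (C1) *and* (C2), *let $x_0\in C$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nh(x_n)+(1-\alpha_n)x_n\big).$$
*Then $\{x_n\}$ is relatively compact, and each cluster point solves $p=P_{F(S)}h(p)$. If the solution set of this equation contains no arc, then $\{x_n\}$ converges strongly. The constant $2$ cannot be increased.*

**Proof.** Put $\zeta=c_1-c_0$ and $u=c_0-\zeta$. Then $h=u+\Lambda(\cdot)\zeta$ for a continuous $\Lambda:C\to[1,2]$. With $A\equiv\zeta$, $B=N_C-\zeta$ and $\lambda_n=\Lambda(x_n)$, we have $\mathcal F=F(S)$, and (1.2) is the displayed iteration. The assumption on $h$ implies (T$_2$), so Theorem 3.1 applies.

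The recursion in the proof of Theorem 3.5 has this form with $C=\mathbb R^3$, $S=P_K$ and $h=u+\Lambda(\cdot)z_*$. This proves the last assertion. □

## References

[1] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010), 27–41.

[2] Z.-M. Wang and W. Lou, A new iterative algorithm of common solutions to quasi-variational inclusion and fixed point problems, J. Math. Comput. Sci. 3 (2013), 57–72.

[3] Y.-C. Liou, Iterative methods for the sum of two monotone operators, J. Appl. Math. 2012 (2012), Article ID 638632.

[4] H. Attouch, J. Peypouquet and P. Redont, Backward–forward algorithms for structured monotone inclusions in Hilbert spaces, J. Math. Anal. Appl. 457 (2018), 1095–1117.

[5] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

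[6] J. Y. Bello Cruz and T. T. A. Nghia, On the convergence of the forward-backward splitting method with linesearches, Optim. Methods Softw. 31 (2016), 1209–1238.

[7] P. Latafat, A. Themelis, S. Villa and P. Patrinos, On the convergence of proximal gradient methods for convex simple bilevel optimization, arXiv:2305.03559.

[8] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[9] H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.

[10] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[11] P.-E. Maingé and A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, Pac. J. Optim. 3 (2007), 529–538.

[12] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

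[13] M. Benaïm, Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

[14] Ph. Bénilan, Équations d'évolution dans un espace de Banach quelconque et applications, Thèse, Orsay, 1972.

[15] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[16] R. A. Smith, Some applications of Hausdorff dimension inequalities for ordinary differential equations, Proc. Roy. Soc. Edinburgh Sect. A 104 (1986), 235–259.

[17] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[18] W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 118 (2003), 417–428.

[19] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
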